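\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bx}{{\bf x}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bX}{{\bf X}}
\newcommand{\cX}{{\cal X}}

\begin{document}

\title{A Short Proof of the Optimum Self Random Number Generation Rate for a Class of $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In self-random number generation (SRNG), a source is approximated by a deterministic function of itself that takes few values. Nomura determined the optimum SRNG rate of a general source on a countable alphabet under an $f$-divergence criterion, assuming that $f$ is nonincreasing, has slope zero at infinity, and grows more slowly than every power of $1/t$ as $t$ tends to zero. We give a short, self-contained proof of this formula. Its direct part comes from cutting one interval in two ways: for every set of $k$ sequences with total probability $p>0$, some function of the source takes at most $2k-1$ values and increases no probability by a factor larger than $1/p$. The divergence is then at most $f(p)$, with no error term. The proof does not use the growth condition at zero, so the formula holds under the other two conditions alone. Under these two conditions, we also show that the smooth max entropy determines the optimum size to within one bit at every blocklength.
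\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{andom} number generation asks how well one probability distribution can be imitated by processing a sample from another. In the \textit{self-random number generation} (SRNG) problem the two distributions coincide, and the constraint is on the number of outputs. Given a general source $\bX=\{X^n\}_{n=1}^\infty$, one seeks a deterministic function of $X^n$ that takes at most $M_n$ values and has a distribution close to that of $X^n$. The quantity of interest is the smallest possible exponential growth rate of $M_n$.

Han \cite[Sect.~2.6]{Han} found this rate for vanishing variational distance, where a good fixed-length source code already solves the problem. Kumagai and Hayashi \cite{KH} studied the second-order asymptotics of a related conversion problem with restricted storage. Nomura \cite[Theorem~4.1]{Nomura} (see also \cite{NomuraWS}) extended Han's formula to a class of $f$-divergences and to every error level $0\le\Delta<f(0)$. The class is defined by three conditions on $f$, recalled as C1)--C3) in Section~II. Source resolvability is treated for this class in \cite{Nomura2020,NY}.

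Most of the work in Nomura's proof lies in the direct part. Unlikely sequences are merged greedily into likely ones, so that the output imitates the source conditioned on a set of likely sequences. The rounding errors are collected on one last sequence, whose contribution to the divergence needs a separate estimate. Condition C2), which limits the growth of $f$ at zero, serves to make this contribution negligible.

In this paper we prove the same theorem without any rounding error. The key is that a sequence which does not fit need not be merged at all: \emph{it can be mapped to itself}. It then keeps exactly its original probability and contributes $f(1)=0$ to the divergence. There are fewer such sequences than likely ones, so they cost less than one bit. The resulting proof covers every general source on a countable alphabet and every $0\le\Delta<f(0)$, and it uses only C1) and C3).

Several ingredients are borrowed. The conditional distribution as a target, and the whole converse argument, are those of \cite{Nomura}; we write the converse out for completeness. Comparing two partitions of an interval is the principle of the interval algorithm of Han and Hoshi \cite{HH} and of the inverse-transform mapping (see Yu and Tan \cite[Sect.~I-E]{YT}). The fact that cutting a row of items into $k$ pieces splits at most $k-1$ items underlies McNaughton's wrap-around rule in scheduling \cite{McN}, and giving each split item a bin of its own is a familiar device in bin packing. Our contribution is the observation that this device is available in SRNG, where input and output share one alphabet, and that it replaces the entire error analysis.

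Section~II fixes the notation and the conditions on $f$. Section~III proves two finite blocklength lemmas. Section~IV deduces Nomura's formula from them, evaluates it in some cases, and compares the two proofs. Section~V records what the lemmas give in terms of the smooth max entropy, and Section~VI concludes.

\section{Preliminaries}
Let $\cX$ be a finite or countably infinite set. A \textit{general source} \cite{Han} is any sequence $\bX=\{X^n\}_{n=1}^\infty$ in which $X^n$ is a random variable with values in $\cX^n$. Logarithms are natural, and the infimum or minimum of an empty set is $+\infty$.

A generator of size $M_n$ is a pair of mappings $\varphi_n:\cX^n\to\{1,\dots,M_n\}$ and $\psi_n:\{1,\dots,M_n\}\to\cX^n$. Its output is $\tilde X^n=\psi_n(\varphi_n(X^n))$. The compositions $\psi_n\circ\varphi_n$ are exactly the mappings $\cX^n\to\cX^n$ that take at most $M_n$ values.

Let $f:(0,\infty)\to\mathbb{R}$ be convex with $f(1)=0$, and put $f(0):=\lim_{t\downarrow0}f(t)$, which may be $+\infty$.
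\begin{definition}[$f$-divergence \cite{CS}]
For random variables $Z$ and $\tilde Z$ on a countable set, with distributions $P$ and $Q$ respectively, put
\begin{equation}
D_f(Z\|\tilde Z):=\sum_z Q(z)\,f\left(\frac{P(z)}{Q(z)}\right),
\end{equation}
where a term with $Q(z)=0$ is read as $P(z)\lim_{u\to\infty}f(u)/u$, and as $0$ if also $P(z)=0$.
\end{definition}

We keep the labels of \cite{Nomura} for the conditions on $f$.
\begin{description}
\item[C1)] $f$ is nonincreasing.
\item[C2)] $e^{-na}f(e^{-nb})\to0$ as $n\to\infty$, for all $a,b>0$.
\item[C3)] $\lim_{u\to\infty}f(u)/u=0$; equivalently, the terms with $Q(z)=0$ vanish.
\end{description}
Condition C2) is listed only for comparison and is never assumed below.

\begin{remark}
Under C1), the convex function $f:[0,\infty)\to(-\infty,+\infty]$ is continuous and nonincreasing. Hence every bounded sequence $u_n\ge0$ satisfies
\begin{equation}\label{eq:lim}
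\limsup_{n\to\infty}f(u_n)=f\Bigl(\liminf_{n\to\infty}u_n\Bigr).
\end{equation}
\end{remark}

\section{Fundamental Lemmas}
In this section $n$ is fixed, and $P$ and $Q$ denote the distributions of $X^n$ and $\tilde X^n$. Under C3) the divergence is the finite average
\begin{equation}\label{eq:avg}
D_f(X^n\|\tilde X^n)=\sum_{\bx:\,Q(\bx)>0}Q(\bx)\,f\left(\frac{P(\bx)}{Q(\bx)}\right).
\end{equation}

\begin{lemma}\label{lem:direct}
Let $f$ satisfy C1) and C3), and let $A\subseteq\cX^n$ be a finite set with $p:=P(A)>0$. Then there is a generator of size at most $2|A|-1$ such that
\begin{equation}\label{eq:dom}
Q(\bx)\le\frac{P(\bx)}{p}\quad\text{for all }\bx\in\cX^n,
\end{equation}
and consequently
\begin{equation}\label{eq:direct}
D_f(X^n\|\tilde X^n)\le f(P(A)).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Cut $[0,1-p)$ into consecutive half-open intervals, possibly empty, in two ways:
\begin{equation*}
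I_{\bx}\ \text{ of length }P(\bx)\quad(\bx\notin A),
\qquad\quad
J_{\ba}\ \text{ of length }\frac{1-p}{p}P(\ba)\quad(\ba\in A).
\end{equation*}
If $\bx\notin A$ and $I_{\bx}\subseteq J_{\ba}$ for some $\ba\in A$, map $\bx$ to one such $\ba$. Map every other sequence, including every element of $A$, to itself.

If $\bx\notin A$ is mapped to itself, then $I_{\bx}$ contains one of the at most $|A|-1$ cut points between successive intervals $J_{\ba}$. Since the $I_{\bx}$ are disjoint, there are at most $|A|-1$ such $\bx$. Thus the mapping takes at most $2|A|-1$ values.

The sequences moved to $\ba\in A$ have disjoint intervals inside $J_{\ba}$, so
\begin{equation*}
Q(\ba)\le P(\ba)+\frac{1-p}{p}P(\ba)=\frac{P(\ba)}{p}.
\end{equation*}
A sequence $\bx\notin A$ is the image of no other sequence, so $Q(\bx)\le P(\bx)$. This proves \eqref{eq:dom}. Every ratio in \eqref{eq:avg} is therefore at least $p$, and C1) gives \eqref{eq:direct}.
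\end{IEEEproof}

\begin{remark}
For example, take $P=(0.3,0.2,0.2,0.2,0.1)$ and $A=\{1,2\}$. Then $J_1=[0,0.3)$ and $J_2=[0.3,0.5)$, while $I_3=[0,0.2)$, $I_4=[0.2,0.4)$ and $I_5=[0.4,0.5)$. Thus $3\mapsto1$, $4\mapsto4$ and $5\mapsto2$, which gives $Q=(0.5,0.3,0,0.2,0)\le2P$.
\end{remark}

\begin{lemma}\label{lem:converse}
Let $f$ satisfy C3). For every generator of size $M_n$ there is a set $B\subseteq\cX^n$ with $|B|\le M_n$ and
\begin{equation}
D_f(X^n\|\tilde X^n)\ge f(P(B)).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $B=\{\bx\mid Q(\bx)>0\}$ and apply Jensen's inequality to \eqref{eq:avg}.
\end{IEEEproof}

\section{Optimum SRNG Rate}
\subsection{General formula}
\begin{definition}
A real number $R$ is \textit{$\Delta$-achievable} if some sequence of generators satisfies
\begin{equation}
\limsup_{n\to\infty}D_f(X^n\|\tilde X^n)\le\Delta
\quad\text{and}\quad
\limsup_{n\to\infty}\frac1n\log M_n\le R.
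\end{equation}
The \textit{optimum SRNG rate} $S_f(\Delta|\bX)$ is the infimum of the $\Delta$-achievable $R$.
\end{definition}

The formula is stated in terms of the information spectrum of the source. Put
\begin{align}
F_n(R)&:=\Pr\left\{\frac1n\log\frac1{P_{X^n}(X^n)}\le R\right\},\\
K_f(\Delta|\bX)&:=\inf\Bigl\{R\Bigm|\limsup_{n\to\infty}f(F_n(R))\le\Delta\Bigr\}.
\end{align}
The next statement is \cite[Theorem~4.1]{Nomura} with the hypothesis C2) removed.

\begin{theorem}\label{thm:main}
Let $f$ satisfy C1) and C3). For every general source $\bX$ and every $0\le\Delta<f(0)$,
\begin{equation}
S_f(\Delta|\bX)=K_f(\Delta|\bX).
\end{equation}
\end{theorem}
\begin{IEEEproof}
(Direct Part:) Let $R$ satisfy $\limsup_n f(F_n(R))\le\Delta$. The set
\begin{equation*}
A_n:=\{\bx\in\cX^n\mid P_{X^n}(\bx)\ge e^{-nR}\}
\end{equation*}
has at most $e^{nR}$ elements. Its probability is $F_n(R)$, which is positive for all large $n$ because $\Delta<f(0)$. For these $n$, Lemma~\ref{lem:direct} gives a generator with $M_n\le2e^{nR}$ and $D_f(X^n\|\tilde X^n)\le f(F_n(R))$. Hence $R$ is $\Delta$-achievable, and so $S_f(\Delta|\bX)\le K_f(\Delta|\bX)$.

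(Converse Part:) Let $R$ be $\Delta$-achievable, and let $B_n$ be the sets given by Lemma~\ref{lem:converse} for generators that achieve it. Fix $\gamma>0$. For all large $n$ we have $|B_n|\le e^{n(R+\gamma)}$. The elements of $B_n$ with probability below $e^{-n(R+2\gamma)}$ then have total probability at most $e^{-n\gamma}$, and the others have total probability at most $F_n(R+2\gamma)$. By Lemma~\ref{lem:converse}, C1) and \eqref{eq:lim},
\begin{equation*}
\Delta\ge\limsup_{n\to\infty}f\bigl(F_n(R+2\gamma)+e^{-n\gamma}\bigr)
=\limsup_{n\to\infty}f\bigl(F_n(R+2\gamma)\bigr).
\end{equation*}
Thus $K_f(\Delta|\bX)\le R+2\gamma$. Letting $\gamma\downarrow0$ and taking the infimum over $R$ gives $K_f(\Delta|\bX)\le S_f(\Delta|\bX)$.
\end{IEEEproof}

The proof of the main theorem is now complete. The rest of the paper contains consequences and comments.

\subsection{Particularization}
Assume C1) and $0\le\Delta<f(0)$. By continuity and $f(1)=0$, the number $f^{-1}(\Delta):=\min\{t\mid f(t)=\Delta\}$ exists and lies in $(0,1]$. By C1), for $t\ge0$,
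\begin{equation}\label{eq:inv}
f(t)\le\Delta\iff t\ge f^{-1}(\Delta).
\end{equation}
For $0\le\varepsilon<1$, the $\varepsilon$-spectral sup-entropy rate \cite{Han} is
\begin{equation}
\overline H(\varepsilon|\bX):=\inf\Bigl\{R\Bigm|\liminf_{n\to\infty}F_n(R)\ge1-\varepsilon\Bigr\}.
\end{equation}
We obtain \cite[Theorem~4.2]{Nomura}, again without C2).

\begin{corollary}\label{cor:H}
If $f$ satisfies C1) and C3) and $0\le\Delta<f(0)$, then
\begin{equation}
S_f(\Delta|\bX)=\overline H(1-f^{-1}(\Delta)|\bX).
\end{equation}
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:lim} and \eqref{eq:inv}, the condition on $R$ in the definition of $K_f(\Delta|\bX)$ is equivalent to $\liminf_n F_n(R)\ge f^{-1}(\Delta)$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

For instance, the variational distance, with $f(t)=\max\{1-t,0\}$, gives the rate $\overline H(\Delta|\bX)$ for $0\le\Delta<1$. The reverse Kullback--Leibler divergence, with $f(t)=-\log t$, gives $\overline H(1-e^{-\Delta}|\bX)$ for $0\le\Delta<\infty$. Both cases appear in \cite{Nomura}.

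A case outside the class of \cite{Nomura} is $f(t)=1/t-1$, which satisfies C1) and C3) but not C2). It defines the reverse $\chi^2$-divergence $\sum_{\bx}P_{\tilde X^n}(\bx)^2/P_{X^n}(\bx)-1$. For $0\le\Delta<\infty$, Corollary~\ref{cor:H} gives
\begin{equation}
S_f(\Delta|\bX)=\overline H\left(\left.\frac{\Delta}{1+\Delta}\,\right|\bX\right).
\end{equation}

\subsection{Discussion}
We compare the two direct parts. With $R_n:=\frac1n\log M_n$ and $\gamma>0$, the bound of \cite[Lemma~3.1]{Nomura} reads
\begin{equation}\label{eq:old}
D_f(X^n\|\tilde X^n)\le f\bigl(F_n(R_n-\gamma)-e^{-n\gamma}\bigr)+e^{-n\gamma}f\left(\frac1{M_n}\right).
\end{equation}
Its proof divides the sequences into three classes by probability and runs a greedy procedure up to a stopping index. It then bounds the excess mass at that index and splits the corresponding term by convexity. Passing from \eqref{eq:old} to the rate requires the continuity of $f$ for the first term and C2) for the second.

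None of these steps occurs in our direct part. Lemma~\ref{lem:direct} does not require the sequences outside $A$ to have small probability, so there is no intermediate class and no parameter $\gamma$. No sequence exceeds its allowance $P(\bx)/p$, so there is no exceptional term, and monotonicity of $f$ suffices to bound the average \eqref{eq:avg}. The conclusion is also sharper. If $e^{n\gamma}\ge2$ and $F_n(R_n-\gamma)>0$, then Lemma~\ref{lem:direct}, applied to $A=\{\bx\mid P_{X^n}(\bx)\ge e^{n\gamma}/M_n\}$, gives \eqref{eq:old} with both error terms deleted.

The size $2|A|-1$ cannot be reduced in general if \eqref{eq:dom} is required. Let $P$ be uniform on $2k-1$ sequences, and let $A$ consist of $k$ of them. Then \eqref{eq:dom} implies $Q(\bx)\le1/k<2/(2k-1)$, so no two of these sequences may be merged.

\section{Alternative Expression Using Smooth Max Entropy}
We use the smooth max entropy of Renner and Wolf \cite{RW} in the form given by Uyematsu \cite{Uyematsu}, which we take as the definition.
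\begin{definition}
For $0\le\delta<1$, put
\begin{equation}
H_0(\delta|X^n):=\min\bigl\{\log|A|\bigm|A\subseteq\cX^n\text{ finite},\ \Pr\{X^n\in A\}\ge1-\delta\bigr\}.
\end{equation}
\end{definition}
Let $M_n^*(\Delta)$ be the smallest size of a generator with $D_f(X^n\|\tilde X^n)\le\Delta$. The two lemmas determine it up to a factor of two. The lower bound below is \cite[Lemma~6.2]{Nomura}.

\begin{theorem}\label{thm:onebit}
If $f$ satisfies C1) and C3) and $0\le\Delta<f(0)$, then for every $n$,
\begin{equation}
H_0(1-f^{-1}(\Delta)|X^n)\le\log M_n^*(\Delta)\le H_0(1-f^{-1}(\Delta)|X^n)+\log2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:inv}, $H_0(1-f^{-1}(\Delta)|X^n)$ is the minimum of $\log|A|$ over the finite sets with $f(\Pr\{X^n\in A\})\le\Delta$, and these sets have positive probability. Lemma~\ref{lem:converse} turns a generator of size $M_n$ and divergence at most $\Delta$ into such a set with at most $M_n$ elements. Lemma~\ref{lem:direct} turns such a set $A$ into a generator of size less than $2|A|$ and divergence at most $\Delta$.
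\end{IEEEproof}

The following formula is obtained in \cite[Theorem~6.2]{Nomura} under the additional assumptions C2) and $\overline H(0|\bX)<\infty$.
\begin{corollary}
If $f$ satisfies C1) and C3) and $0\le\Delta<f(0)$, then
\begin{equation}\label{eq:smooth}
S_f(\Delta|\bX)=\lim_{\nu\downarrow0}\limsup_{n\to\infty}\frac1nH_0(1-f^{-1}(\Delta+\nu)|X^n).
\end{equation}
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:onebit} and the monotonicity of $M_n^*$, the right side of \eqref{eq:smooth} equals
\begin{equation*}
h:=\sup_{\nu>0}\limsup_{n\to\infty}\frac1n\log M_n^*(\Delta+\nu).
\end{equation*}
If $R$ is $\Delta$-achievable and $\nu>0$, the generators that achieve $R$ have divergence at most $\Delta+\nu$ for all large $n$. Hence $h\le S_f(\Delta|\bX)$. Conversely, suppose $h<\infty$. Choose $n_1<n_2<\cdots$ so that $\frac1n\log M_n^*(\Delta+1/k)\le h+1/k$ for all $n\ge n_k$. For $n_k\le n<n_{k+1}$, use a generator attaining $M_n^*(\Delta+1/k)$. This shows that $h$ is $\Delta$-achievable.
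\end{IEEEproof}

\begin{remark}
Farber and Gour \cite{FG} express the smooth max entropy, in the quantum setting, as a minimum over dominated states. For distributions, this says that $H_0(\delta|X^n)$ is the logarithm of the smallest support size of a distribution $Q$ with $(1-\delta)Q\le P_{X^n}$. Inequality \eqref{eq:dom} shows that it costs at most one more bit to require that $Q$ be the distribution of a deterministic function of $X^n$.
\end{remark}

\section{Concluding Remarks}
Under C1) and C3), both directions of the SRNG problem reduce to the probability of a finite set. A generator whose output is supported on $B$ has divergence at least $f(P_{X^n}(B))$. Any finite set $A$ of positive probability yields a generator with divergence at most $f(P_{X^n}(A))$ and fewer than $2|A|$ outputs. Nomura's formula follows from these two facts by counting, with no condition on the growth of $f$ at zero.

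We have not considered divergences that violate C3), such as the forward Kullback--Leibler divergence. Nor have we addressed the general upper bound on the rate distortion perception function that is left open in \cite{Nomura}.

\end{document}
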